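# What Does It Cost for Your Language Model to Be an Implicit Reward Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Any reward can be written, up to a constant, as a scaled log-probability ratio of two language models. This identity underlies direct preference optimization, but it ignores the cost of computing the ratio one token at a time. We determine that cost in an oracle model. Give a language model a perfect verifier, which an *explicit reward model (EX-RM)* calls once per response. Require its *implicit reward model (IM-RM)*, with coefficient $\beta$, to separate correct from incorrect responses of length $L$ by a margin $\delta$, with error probability $e^{-K}$. For $K$ from logarithmic to linear in $L$, and a wide range of margins, we prove that

$$\Theta\big(|\mathcal V|\,e^{\delta/\beta}L^2K\big)$$

calls per response are necessary and sufficient, where $\mathcal V$ is the vocabulary. The lower bound covers all architectures and training algorithms. For $\delta\le\beta$, it holds in tasks where generating a correct response takes at most three calls on average. Error-free verification has a threshold at order $L^3$ calls, below which the best margin is exponentially small. Implicit verification can therefore be harder than both explicit verification and generation.

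## 1 Introduction

There are two standard ways to obtain a reward from a language model. An EX-RM reads a response and then scores it. An IM-RM uses the score $\beta\ln(\pi(y|x)/\pi_{\rm ref}(y|x))$. Rafailov et al. (2023) showed that the second form loses no generality when $\pi$ is an arbitrary distribution. In practice, however, IM-RMs often generalize worse (Lin et al., 2024).

Razin et al. (2025) examined two explanations. They rejected the view that an IM-RM must generate correct responses in order to verify them, by constructing a distribution that verifies while rarely generating them. They then traced the gap to token-level cues acquired during gradient descent, with a theory for frozen representations. Their work leaves open whether the fragility can be removed. If an EX-RM solves a task, can some architecture or training method produce an equally reliable IM-RM at a similar cost?

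We show that the answer is negative when the solution is available as a black box, and we find the overhead up to constant factors. We first prove that the construction of Razin et al. is as hard to compute as generation, although a polynomial-cost substitute exists (Section 3). Our main result is that this substitute is optimal in the response length, vocabulary size, margin, and error probability simultaneously (Section 4). The lower bound applies to every reference model with enough uncertain tokens, and it allows the parameters to be chosen with full knowledge of the task.

The obstruction comes from normalization. An IM-RM must divide probability among next tokens before it sees how the response ends. Each token may affect correctness too weakly to be detected cheaply, while many tokens together decide it. One might hope to avoid estimating these effects, since verification only asks that rewards fall on the right side of a threshold. We prove that this freedom saves at most a constant factor.

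## 2 Preliminaries

Let $\mathcal V$ be a finite vocabulary with $|\mathcal V|\ge2$. Prompts $x$ and responses $y$ lie in $\mathcal V^L$. A *task* assigns to each prompt a set $\mathcal C(x)$ of correct responses. All next-token probabilities are positive. We omit $x$ when it is fixed.

For a response prefix $u$, write $M(u):=\pi(u)/\pi_{\rm ref}(u)$. Then

$$M(\emptyset)=1,\qquad M(u)=\sum_{v\in\mathcal V}\pi_{\rm ref}(v|u)\,M(uv).\tag{1}$$

Conversely, every positive solution of (1) defines a language model through $\pi(v|u)=\pi_{\rm ref}(v|u)M(uv)/M(u)$.

### 2.1 Reward Models and Their Cost

We give both reward model types the same ability to judge complete responses. A *call* asks whether $y'\in\mathcal C(x')$, for any $x'$ and $y'$.

**Explicit reward model.** The reward $\delta\cdot\mathbb 1[y\in\mathcal C(x)]$ takes one call and makes no errors.

**Implicit reward model.** The reward is $r(x,y)=\beta\ln M(y)$. An *architecture* is an algorithm that receives parameters $\theta\in\{0,1\}^B$, a prompt, and a prefix. It makes adaptive calls and outputs the next-token distribution of $\pi$. It knows $\pi_{\rm ref}$ and has unlimited running time. It is deterministic, apart from an optional seed drawn once, independently of the task.

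**Definition 1.** An architecture has *cost* $Q$ if, for all seeds, parameters, tasks, and pairs $(x,y)$, it makes at most $Q$ distinct calls over all prefixes of $y$.

Calls may thus be cached and divided among positions in any way. Training is free, since $\theta$ may depend arbitrarily on the task.

### 2.2 Measuring Robustness via Rare Errors

Fix a margin $\delta>0$ and put $\Lambda:=\delta/\beta$. For a threshold $\tau$, the misjudged responses are

$$\mathcal E_\tau:=\{y\in\mathcal C:r(y)<\tau+\delta\}\cup\{y\notin\mathcal C:r(y)>\tau\}.$$

Let $\omega_t$ draw the first $t$ tokens from $\pi_{\rm ref}$ and the rest from $\pi$. In particular, $\omega_L=\pi_{\rm ref}$ and $\omega_0=\pi$.

**Definition 2.** An IM-RM is *$K$-robust with margin $\delta$* on a prompt if some $\tau$ satisfies $\omega_t(\mathcal E_\tau)\le e^{-K}$ for all $0\le t\le L$.

An IM-RM that is $\infty$-robust on all prompts is a *verifier with margin $\delta$* in the sense of Razin et al. For finite $K$, the parameter measures how large a distribution shift the model tolerates. Indeed, data processing gives, for every distribution $\mu$ and event $E$,

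$$\mu(E)\ln\frac1{\omega_t(E)}\le{\rm KL}(\mu\|\omega_t)+\ln2.\tag{2}$$

Errors therefore stay rare under shifts with divergence much smaller than $K$. Conversely, if $\omega_t(\mathcal E_\tau)>e^{-K}$, conditioning on $\mathcal E_\tau$ is a shift of divergence below $K$ that produces only errors.

**Why the model's own continuations are included.** A fixed test distribution cannot reveal a cost that grows with length. Choose an ending $z\in\mathcal V^j$, follow $\pi_{\rm ref}$ for $L-j$ tokens, and call the verifier on all $|\mathcal V|^j$ endings. Multiply the reference probability of each ending other than $z$ by $1/2$ if it is correct, and by $e^{-\Lambda}/2$ otherwise. Give the remaining probability to $z$.

This model errs only on responses ending in $z$, and some $z$ has test probability at most $|\mathcal V|^{-j}$. Yet the model generates such responses at least half of the time.

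## 3 Can an Efficient IM-RM Verify Without Generating?

### 3.1 The Exact Construction Is a Generator

Theorem 1 of Razin et al. uses the distribution $\pi(y)\propto\pi_{\rm ref}(y)\exp(\Lambda\mathbb 1[y\in\mathcal C])$. Sampling from it may almost never succeed, but another decoding rule always does.

**Proposition 1.** *For this distribution, repeatedly choosing a token that maximizes $\pi(v|u)/\pi_{\rm ref}(v|u)$ yields a correct response whenever one exists.*

*Proof.* We have $M(u)\propto1+(e^\Lambda-1)\pi_{\rm ref}(\mathcal C|u)$. By (1), the rule never decreases $M$. Hence $\pi_{\rm ref}(\mathcal C|u)$ stays positive until the response is complete. ∎

For Hamiltonian cycles with a uniform reference, computing this model exactly with polynomial-size circuits would thus imply $\mathsf{NP}\subseteq\mathsf{P/poly}$.

### 3.2 Polynomially Many Calls Suffice

The conclusion of Razin et al. nonetheless survives an efficiency requirement. The construction below is Monte Carlo value estimation, a standard idea (Section 5).

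**Theorem 1.** *For every reference model and $\Lambda>0$, there are architectures with $B=0$ that satisfy the following for every task, with probability at least $0.99$ over their seed.*

- *Given $K\ge1+\Lambda+\ln L$, cost $O(|\mathcal V|e^\Lambda L^2K)$ suffices to be $K$-robust with margin $\delta$ on $99\%$ of prompts.*
- *Cost $O(|\mathcal V|\ln|\mathcal V|\cdot e^\Lambda L^3)$ suffices to be a verifier with margin $\delta$.*

*Proof sketch (full proof in Appendix A.1).* Reweight each candidate token by the average exponentiated reward of $N$ sampled completions. The implicit reward telescopes to the target reward plus a sum of estimation errors. For $N\gg e^\Lambda L$, this sum exceeds a constant with probability $\exp(-\Omega(N/(e^\Lambda L)))$. ∎

An exponentially small margin is much cheaper.

**Proposition 2.** *If some fixed token has reference probability at least $\alpha$ after every prefix, then cost $|\mathcal V|L$ suffices for a verifier with margin $\beta\alpha^L$.*

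The proof, in Appendix A.2, uses a gambler's doubling strategy.

## 4 Theory: Implicit Verification Is Costly Even When Generation Is Easy

### 4.1 A Matching Lower Bound

We need the reference model to be uncertain at sufficiently many positions. It may behave arbitrarily at the others.

**Assumption 1.** For some $W\ge3/2$, call a proper prefix $u$ *branching* if $\max_v\pi_{\rm ref}(v|u)\le1/W$. For every prompt, every response has at least $H$ branching prefixes.

The uniform reference satisfies this with $W=|\mathcal V|$ and $H=L$.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose Assumption 1 holds and*

$$C_0\big(\ln(WL)+\Lambda+\ln(1+1/\Lambda)\big)\le K\le H.$$

*Then there is a distribution over tasks such that, for every architecture with $B\le2^{L/2}$ parameter bits and cost*

$$Q\le c_0\,We^\Lambda H^2K,$$

*the following hold with probability at least $0.99$, for all parameters $\theta$ simultaneously.*

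- ***Generation is easy:*** *On $99\%$ of prompts, $\pi_{\rm ref}(\mathcal C)\ge e^{-\Lambda}/3$. If $\Lambda\le1$, this improves to $1/3$.*
- ***The IM-RM is not robust:*** *It is $K$-robust with margin $\delta$ on at most $1\%$ of prompts.*
- ***A shift removes the margin:*** *There is a sampler that, on a uniformly random prompt, outputs with probability at least $0.99$ a correct $y^+$ and an incorrect $y^-$ with $r(y^+)-r(y^-)<\delta$. The law of $y^+$ has KL divergence at most $K$ from $\pi_{\rm ref}$. The response $y^-$ is the highest-reward one among $O(1+1/\Lambda)$ continuations that $\pi$ generates from a prefix of $y^+$.*

For the uniform reference, Theorems 1 and 2 give the optimal cost $\Theta(|\mathcal V|e^\Lambda L^2K)$ throughout this range. For a fixed vocabulary, they match for every reference with $H=\Omega(L)$.

*Proof sketch (full proof in Appendix A.3).* Take $\Lambda\le1$. At branching prefixes, each token receives a hidden sign marking it as a good or bad step. The probability of correctness rises from zero to one as the accumulated score crosses a window of width $n\asymp\sqrt{HK}$. A call carries only $O(1/n^2)$ information about each sign on its path.

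We first bias the reference toward bad steps, reaching a prefix $u_0$ from which the model generates only incorrect responses. By (1), some of these have $M$ nearly as large as $M(u_0)$. All but a few correct responses must therefore exceed a level slightly above $M(u_0)$. The normalized shortfall from this level is a martingale that starts positive and is bounded above by one.

We then sample tokens in proportion to their share of the shortfall, with a small bias toward good steps. The shortfall stays positive. To cancel the bias, the model must steer the sampler using knowledge of the signs. Boundedness of the shortfall limits the total steering. A potential argument shows that useful knowledge requires order $Wn^2$ calls per step, even with caching. With fewer calls, the sampler reaches a correct response whose shortfall is still positive. ∎

### 4.2 A Threshold for Error-Free Verification

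Fix $\mathcal V$ and the uniform reference. Say that an architecture with $B\le2^{L/2}$ *attains* a margin if, for every task, with probability $0.99$ over its seed, some $\theta$ gives a verifier with that margin. Let $\Lambda^*(Q)$ be the supremum of $\delta/\beta$ attainable at cost $Q$.

**Corollary 1.** *There are $c,C>0$, depending only on $|\mathcal V|$, such that for large $L$,*

$$\Lambda^*(Q)=\begin{cases}e^{-\Theta(L)}&\text{if }\ |\mathcal V|L\le Q\le cL^3,\\ \ln(Q/L^3)+O(1)&\text{if }\ CL^3\le Q\le e^{cL}.\end{cases}$$

*Moreover, suppose cost $Q\le cL^3$ attains margin $\delta$ with rewards that differ by at most $\Delta$ on each prompt. Then $\delta/\Delta\le e^{-\Omega(L)}$, whatever the value of $\beta$.*

The proof is in Appendix A.4. The last statement shows that rescaling the reward does not help. Below the threshold, the guaranteed gap between right and wrong is an exponentially small fraction of the reward range. For the EX-RM, it is the entire range.

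### 4.3 A Separation Without an Oracle

A simpler use of (1) applies directly to networks of bounded depth. It is in the spirit of the hardness of value functions shown by Feng and Zhong (2024). Here prompts have length polynomial in $L$.

**Proposition 3.** *There are a task and a reference model, both computable by constant-depth polynomial-size circuits, with $\pi_{\rm ref}(\mathcal C)=1/2-o(1)$ and the following property. Unless $\mathsf P$ is contained in nonuniform $\mathsf{TC}^0$, no language model computable in $\mathsf{TC}^0$ is a verifier with margin $\beta L2^{1-L}$.*

The proof is in Appendix A.5. Constant-depth Transformers with logarithmic precision are computable in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023), so the proposition covers them.

## 5 Related Work

**Explicit and implicit rewards.** The closest work is Razin et al. (2025), whose notion of a verifier we use. Their separation theorem concerns gradient descent with frozen representations and single-token responses. Swamy et al. (2025) attribute the benefit of explicit reward modeling to generation-verification gaps. Shi et al. (2025) prove separations under misspecification and sparse linear rewards. To our knowledge, Theorem 2 is the first tight bound on the cost of implicit verification over all architectures and training methods.

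**Limits of autoregressive models.** Lin et al. (2021) showed that efficiently computable sequence weights can have intractable next-token probabilities. Proposition 1 is an instance of this phenomenon. Pachet and Roy (2026) study the hardness of exact conditioning, and Arnon et al. (2026) characterize efficient sequential sampling. In our problem there is no prescribed distribution, and a polynomial-cost solution always exists.

**Value functions and sampling.** The next-token probabilities of an exactly tilted model are governed by a value function (Rafailov et al., 2024; Yuan et al., 2024; Nakkiran et al., 2025). The idea behind Theorem 1, converting a test into a martingale by sampling, appears in Regan et al. (1995). Query bounds for verifier-assisted generation (Botta et al., 2025; Zhu and Lu, 2026) concern producing a sample, which is easy in our hard tasks.

**Proof techniques.** Accumulating small per-step biases is familiar from the study of weak random sources (Santha and Vazirani, 1986). Our treatment of trained parameters uses the multi-instance method (Impagliazzo and Kabanets, 2010; Chung et al., 2020). The new ingredients are the shortfall sampler and the bound on the information available along its path.

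## 6 Conclusion

Expressing a verifier as an autoregressive probability ratio has a polynomial cost, which we determined up to constants. A generation-verification gap does not prevent efficient implicit verification, and the absence of such a gap does not make it cheap. In the oracle model, part of the fragility of IM-RMs cannot be removed by better data, losses, or optimizers.

### 6.1 Limitations and Future Work

**Scope of the lower bound.** Theorem 2 treats the verifier as a black box and uses synthetic tasks. Structured tasks may be cheaper. Assumption 1 excludes references that can finish a response with few uncertain tokens. The results are asymptotic, and the constants are poor.

**Fixed benchmarks.** Our shift depends on the model, as Section 2.2 shows it must. The theorem therefore does not explain gaps on fixed test sets, where training dynamics remain a natural explanation.

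**Vocabulary size.** For error-free verifiers, the upper and lower bounds differ by a factor of $\ln|\mathcal V|$.

## A Deferred Proofs

We use the standard inequalities $\|\sqrt\mu-\sqrt\nu\|_2^2\le{\rm KL}(\mu\|\nu)\le\chi^2(\mu\|\nu)$ and $\|\mu-\nu\|_1\le2\|\sqrt\mu-\sqrt\nu\|_2$.

### A.1 Proof of Theorem 1

Let $A=e^{\Lambda+1}$. Put $w(y)=A$ for correct $y$ and $w(y)=1$ otherwise, and let $V(u)=\mathbb E_{\pi_{\rm ref}}[w(y)|u]$. Set $N=\lceil C_2ALK\rceil$ for a large absolute constant $C_2$.

For each prefix length, the seed holds $N$ independent random tapes, independent across lengths. Use them to draw $N$ reference completions of any prefix $u$ of that length. Let $\hat V(u)$ be the average of $w$ over these completions, and define

$$\pi(v|u)=\frac{\pi_{\rm ref}(v|u)\hat V(uv)}{Z(u)},\qquad Z(u)=\sum_v\pi_{\rm ref}(v|u)\hat V(uv).$$

The cost is at most $|\mathcal V|NL$. Since $\hat V(y)=w(y)$, telescoping gives, for $t<L$,

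$$\ln\frac{M(y)}{M(y_{\le t})}=\ln\frac{w(y)}{Z(y_{\le t})}+\Xi_t(y),\qquad\Xi_t(y):=\sum_{s=t+1}^{L-1}\ln\frac{\hat V(y_{\le s})}{Z(y_{\le s})}.\tag{3}$$

Each of $\hat V(u)$ and $Z(u)$ is an average $Y$ of $N$ i.i.d. variables in $[1,A]$ with mean $V=V(u)$. Let $X=\ln(Y/V)$. Since $Y,V\ge1$, we have $|X|\le2|\sqrt Y-\sqrt V|$. The relative-entropy Chernoff bound then gives

$$\Pr(|X|\ge z)\le2e^{-Nz^2/(4A)}.$$

The inequality $q-1-\ln q\le(q-1)^2/q$, applied to $q=Y/V$, gives $0\le-\mathbb EX\le{\rm Var}(Y)/V\le A/N$.

A variable with tails at most $2e^{-z^2/\kappa}$ satisfies $\mathbb Ee^{a(X-\mathbb EX)}\le e^{O(a^2\kappa)}$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Write $\Xi_t=\sum_s\ln(\hat V/V)-\sum_s\ln(Z/V)$. For fixed $y$, each sum has independent terms. By Cauchy–Schwarz, for an absolute constant $C_1$,

$$\mathbb Ee^{a\Xi_t(y)}\le\exp\frac{C_1a^2}{C_2K}\qquad\text{whenever }|a|\ge1.$$

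Take $a=\pm C_2K/(4C_1)$ and $a=2$. For large $C_2$ and any $K\ge1$, this yields

$$\Pr\big(|\Xi_0(y)|>1/2\big)\le e^{-40K},\qquad\mathbb Ee^{2\Xi_t(y)}\le e^2.$$

Choose $\tau=\beta(1/2-\ln Z(\emptyset))$. By (3), $y\in\mathcal E_\tau$ implies $|\Xi_0(y)|>1/2$. Also, with $\Xi_L=0$,

$$\omega_t(y)=\pi_{\rm ref}(y)\frac{M(y)}{M(y_{\le t})}\le\pi_{\rm ref}(y)Ae^{\Xi_t(y)}.$$

Cauchy–Schwarz gives $\mathbb E\,\omega_t(\mathcal E_\tau)\le eAe^{-20K}$. If $K\ge1+\Lambda+\ln L$, robustness thus fails on a given prompt with probability at most $(L+1)eAe^{-19K}\le10^{-4}$. Markov's inequality over prompts proves the first claim.

For the second claim, take $K=2L\ln|\mathcal V|$ and apply a union bound to the events $|\Xi_0(y)|>1/2$ over all $e^K$ pairs $(x,y)$. ∎

### A.2 Proof of Proposition 2

Call the fixed token $0$. Let $\ell(u)=1$ if $u$ padded with zeros is correct, and $\ell(u)=-1$ otherwise. Set $G(\emptyset)=\ell(\emptyset)$, set $G(uv)=\ell(uv)$ for $v\ne0$, and set

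$$G(u0)=\frac{G(u)-\sum_{v\ne0}\pi_{\rm ref}(v|u)\ell(uv)}{\pi_{\rm ref}(0|u)}.$$

Then $G$ has the averaging property in (1). Since $\ell(u0)=\ell(u)$, induction gives $\ell(u)G(u)\ge1$ and $|G(u)|+1\le2\alpha^{-|u|}$.

With $\kappa=\alpha^L/2$, the function $M=(1+\kappa G)/(1+\kappa G(\emptyset))$ is a positive solution of (1). Its ratio between a correct and an incorrect response is at least $(1+\kappa)/(1-\kappa)\ge e^{2\kappa}$. Each position needs at most $|\mathcal V|$ new calls. ∎

### A.3 Proof of Theorem 2

Fix the architecture's seed. We choose a small absolute constant $\varepsilon$, and then $c_0$ and $C_0$ depending on it. Constants hidden by $O(\cdot)$ depend on none of these.

**Parameters.** Set

$$k=\varepsilon K,\quad\eta=\sqrt{k/H},\quad T_0=\lceil\varepsilon H\rceil,\quad T=\lfloor H/2\rfloor,\quad n=\eta T_0/12,$$

$$\lambda=\min\{\Lambda,1\}/2,\quad\gamma=1-e^{-\lambda},\quad\rho=\min\{1,12e^{-\Lambda}/\varepsilon\},\quad N=\lceil6/\gamma\rceil.$$

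Then $\eta\le\sqrt\varepsilon$ and $n^2\ge\varepsilon^3KH/144$. Taking $c_0=\varepsilon^5/1728$ gives

$$\frac{\rho Q}{Wn^2}\le\varepsilon H.\tag{4}$$

Each of $Q,N,L,1/\gamma,1/\rho$ is at most $e^{O(K/C_0)}$, while $L\ge H\ge K\ge C_0\ln(3/2)$. For large $C_0$, it follows that

$$\ln\frac1\gamma+\ln\frac4\rho+\ln(2L+2)\le\frac k2\tag{5}$$

and

$$\max\left\{\frac{\sqrt H}n,\ \ N(Q+1)e^{-n^2/H},\ \ \frac{Q+1}{\rho W^{H/2}},\ \ \frac{(B+7)((N+1)Q+1)}{2^L}\right\}\le\varepsilon.\tag{6}$$

**The random task.** The following data are drawn independently for each prompt. The *rank* of a branching prefix is the number of its branching prefixes, including itself. Call it *scored* if its rank is at most $T$. For every scored $u$ and token $v$, draw an independent uniform sign $\sigma_u(v)$.

Write $p_u=\pi_{\rm ref}(\cdot|u)$ and $s_u(v)=\sigma_u(v)-\langle p_u,\sigma_u\rangle\in[-2,2]$. For any prefix, let $S$ be the sum of $s_u(v)$ over the scored steps $(u,v)$ along it. Define

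$$f(z)=\sin^2\Big(\frac\pi4\big(1+\max\{-1,\min\{1,z/n\}\}\big)\Big).$$

Thus $f(z)=0$ for $z\le-n$, $f(0)=1/2$, and $f(z)=1$ for $z\ge n$. Given the signs, label each response $y$ correct independently with probability $\rho f(S(y))$.

**A trial.** Given $\theta$ and a prompt, sample responses in four stages.

1. *Descent.* Start from the empty prefix. At a scored prefix $u$, draw $v$ with probability $p_u(v)(1-\eta s_u(v))$. Elsewhere, draw from $p_u$. Let $u_0$ be the prefix obtained immediately after the step of rank $T_0$.

2. *Ascent.* For $u$ extending $u_0$, define the shortfall $D(u)=1-e^{-\lambda}M(u)/M(u_0)$. It has the averaging property in (1), with $D(u_0)=\gamma$ and $D<1$. When $D(u)>0$, put
$$\nu_u(v)=\frac{p_u(v)\max\{D(uv),0\}}{\sum_{v'}p_u(v')\max\{D(uv'),0\}}.$$
At a scored prefix, draw from
$$\mu_u(v)=\nu_u(v)\big(1+\eta(\sigma_u(v)-\langle\nu_u,\sigma_u\rangle)\big).$$
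Elsewhere, draw from $\nu_u$. Both rules keep $D$ positive. Let $u_1$ be the prefix obtained immediately after the step of rank $T$.

3. *Completion.* If $\rho=1$, continue with $\nu_u$ to obtain $y^+$. Otherwise, draw $y^+$ from $\pi_{\rm ref}(\cdot|u_1)$, conditioned on correctness whenever $\pi_{\rm ref}(\mathcal C|u_1)\ge\rho/4$.

4. *Own continuations.* Draw $y_1^-,\dots,y_N^-$ independently from $\pi(\cdot|u_0)$.

The denominator of $\nu_u$ is at least $D(u)$, so $\nu_u(v)/p_u(v)\le D(uv)/D(u)$ on its support. The product of these ratios along any sampled path is therefore at most $1/\gamma$. Each tilt by $\eta$ has $\chi^2$ divergence at most $\eta^2$. The chain rule and (5) give, for all signs and labels,

$${\rm KL}\big({\rm law}(y^+)\,\|\,\pi_{\rm ref}\big)\le\eta^2T+\ln\frac1\gamma+\ln\frac4\rho\le k.\tag{7}$$

The same bound holds for the part of the path after any fixed $u_0$. Also, since $\pi(y|u)=\pi_{\rm ref}(y|u)M(y)/M(u)$, every prefix $u$ satisfies

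$$\pi\big(M(y)>e^{-\lambda}M(u)\,\big|\,u\big)\ge\gamma.\tag{8}$$

The trial *succeeds* if all of the following hold:

- (a) $\pi_{\rm ref}(\mathcal C)\ge\rho/3$;
- (b) $y^+$ is correct and $M(y^+)<e^{\Lambda-\lambda}M(u_0)$;
- (c) every $y_i^-$ is incorrect.

Lemmas 1–5 below show that it fails with probability at most $\xi=O(\sqrt\varepsilon)$. This probability is over the prompt's data and the trial's randomness, for any fixed $\theta$ and any fixed data of the other prompts. We take $\xi\ge\varepsilon$, and choose $\varepsilon$ so that $32\xi\le0.01$.

**All parameters simultaneously.** Let $g(\theta)$ be the failure probability on a uniformly random prompt, given all signs and labels. Run $J=B+7$ trials on independent uniform prompts. They all fail with probability $\mathbb E\,g(\theta)^J$.

Reveal a prompt's entire data when it is first selected or called. A trial reveals at most $(N+1)Q+1$ prompts, and its outcome depends only on revealed data and its own randomness. By (6), the next trial selects an unrevealed prompt with probability at least $1-\varepsilon$. That prompt's data are independent of the past. Each trial thus fails with conditional probability at most $2\xi$, so $\mathbb E\,g(\theta)^J\le(2\xi)^J$.

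Markov's inequality gives $\Pr(g(\theta)\ge4\xi)\le2^{-J}$. By a union bound, with probability at least $1-2^{-7}$ we have $g(\theta)<4\xi$ for all $\theta$. Assume this event, and fix any $\theta$.

**The first and third claims.** On at least $99\%$ of prompts, the trial fails with probability at most $1/8$. Call these prompts *typical*. They satisfy (a). This proves the first claim, since $\rho\ge e^{-\Lambda}$, and $\rho=1$ when $\Lambda\le1$.

Let $y^-$ be the $y_i^-$ with the highest reward. By (8), $M(y^-)>e^{-\lambda}M(u_0)$ except with probability $(1-\gamma)^N\le e^{-6}$. Together with success, this gives $M(y^+)<e^\Lambda M(y^-)$. Since $4\xi+e^{-6}\le0.01$, the third claim follows from (7).

**The second claim.** Fix a typical prompt and any threshold $\tau$. If $\pi(\mathcal C|u_0)>\gamma/2$, then (c) has conditional probability at most $e^{-3}<1/8$. Hence, with probability at least $3/4$, both (b) and $\pi(\mathcal C|u_0)\le\gamma/2$ hold. Split this event according to whether $M(u_0)\le e^{\lambda+\tau/\beta}$. One of the two parts has probability at least $3/8$.

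In the first part, (b) implies $y^+\in\mathcal E_\tau$. If this part has probability at least $3/8$, then (2) and (7) give

$$\pi_{\rm ref}(\mathcal E_\tau)\ge e^{-3(k+1)}\ge e^{-5k}.$$

Otherwise, let $U$ contain the possible values $u$ of $u_0$ with $M(u)>e^{\lambda+\tau/\beta}$ and $\pi(\mathcal C|u)\le\gamma/2$. The response $y^+$ extends a member of $U$ with probability at least $3/8$. The same argument gives $\sum_{u\in U}\pi_{\rm ref}(u)\ge e^{-5k}$. By (8), $\pi(\mathcal E_\tau|u)\ge\gamma/2$ for each $u\in U$. Consequently,

$$\sum_{t=0}^L\omega_t(\mathcal E_\tau)\ge\sum_{u\in U}\pi_{\rm ref}(u)\,\pi(\mathcal E_\tau|u)\ge\frac\gamma2e^{-5k}.$$

In both cases, (5) gives $\max_t\omega_t(\mathcal E_\tau)\ge e^{-6k}>e^{-K}$. ∎

#### A.3.1 Auxiliary Lemmas

Fix $\theta$, a prompt, and the data of all other prompts.

**Lemma 1.** *Except with probability $O(\varepsilon)$, (a) holds and $-13n\le S(u_0)\le-3n$.*

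*Proof.* For fixed $y$, the score $S(y)$ is a sum of $T$ independent centered variables in $[-2,2]$, so $\mathbb E|S(y)|\le2\sqrt H$. Also, $|f(z)-1/2|\le|z|/n$. By (6), the mean of $\pi_{\rm ref}(\mathcal C)$ given the signs differs from $\rho/2$ by at most $2\varepsilon\rho$ in expectation. Its variance given the signs is at most $\rho W^{-H}\le\varepsilon^2\rho^2$. Markov's inequality proves the claim about (a).

In the descent, the signs at a newly reached prefix are independent of the past. The score increment thus has conditional mean $-\eta(1-\|p_u\|_2^2)\in[-\eta,-\eta/3]$. These means sum to a number in $[-12n,-4n]$. By Chebyshev's inequality for martingales, the deviation from their sum exceeds $n$ with probability at most $4T_0/n^2\le4\varepsilon^2$. ∎

From now on, condition on $u_0$, on the signs at prefixes not extending $u_0$, and on the labels of responses not extending $u_0$. A prefix counts as extending itself. Assume $S(u_0)\in[-13n,-3n]$. The remaining signs are still independent and uniform. A *call* now means a first call to an extension of $u_0$, since all other answers are already known.

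**Lemma 2.** *Condition (c) fails with probability at most $\varepsilon$.*

*Proof.* A fixed extension $y$ of $u_0$ can be correct only if $S(y)-S(u_0)>2n$. By Hoeffding's inequality, this has probability at most $e^{-n^2/H}$.

Fix the randomness used to sample $y_i^-$, and simulate the sampling with every call answered "incorrect". This produces a fixed list of at most $Q$ called responses and one output. If all of them are incorrect, the real run agrees with the simulation. Hence $y_i^-$ is correct with probability at most $(Q+1)e^{-n^2/H}$. Sum over $i$ and use (6). ∎

The *history* of the ascent lists the calls, answers, and chosen tokens so far. For a scored $u$ extending the current prefix, define

$$m_u(v)=\mathbb E\big[\sigma_u(v)\,\big|\,\text{history and all other signs}\big].$$

Just before a token is chosen at a scored prefix $u$, the history determines $\nu_u$. At that moment, put

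$$b_u=\|\sqrt{\nu_u}-\sqrt{p_u}\|_2,\qquad\zeta_u^2=\sum_vp_u(v)\,m_u(v)^2.$$

The first quantity measures how strongly the model steers the sampler. The second bounds what it knows about the current signs. Sums over $u$ in the next two lemmas range over the scored prefixes visited in the ascent.

**Lemma 3.** *We have $\mathbb E\sum_ub_u^2\le3k$ and $\mathbb E\sum_u\zeta_u^2=O(\varepsilon H)$.*

*Proof.* The triangle inequality through $\sqrt{\mu_u}$ gives $b_u^2\le2\eta^2+2\,{\rm KL}(\mu_u\|p_u)$. The first bound follows from (7) and the chain rule.

For the second, let $j$ be the rank of the next scored step, and define

$$\Psi=\frac1W\sum_{u'}0.9^{\,{\rm rank}(u')-j}\sum_vm_{u'}(v)^2,$$

where $u'$ ranges over all scored extensions of the current prefix. Initially $\Psi=0$. We bound the expected change of $\ln(1+\Psi)$ at each event, given the history and *all* signs.

*A call.* Consider one sign, with posterior mean $m=2w-1$. Let $a_\pm$ be the probabilities of a positive answer under its two values, with the other signs fixed. Put

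$$a=wa_++(1-w)a_-,\qquad d=a_+-a_-,\qquad\kappa=\frac{w(1-w)d^2}{a(1-a)}.$$

If $w$ or $a$ lies in $\{0,1\}$, the posterior does not change. Otherwise, for the answer $Y\in\{0,1\}$, Bayes' rule gives

$$m'-m=\frac{2w(1-w)\,d\,(Y-a)}{a(1-a)}.$$

Given the sign, this increment has mean $2(1-w)\kappa$ or $-2w\kappa$. Its second moment, averaged over the sign, is $4w(1-w)\kappa$. The second moment is therefore at most $4\kappa$ given either value. Thus $m^2$ increases by at most $8\kappa$ in expectation given all signs.

Since $a\ge w(1-w)(a_++a_-)$, and similarly for $1-a$,

$$\kappa\le\frac{d^2}{a_++a_-}+\frac{d^2}{2-a_+-a_-}\le2\big(\sqrt{a_+}-\sqrt{a_-}\big)^2+2\big(\sqrt{1-a_+}-\sqrt{1-a_-}\big)^2.$$

Both $\sqrt{\rho f}$ and $\sqrt{1-\rho f}$ are $(\sqrt\rho/n)$-Lipschitz. Hence $\kappa\le4\rho(\Delta S)^2/n^2$, where $\Delta S$ is the change in the called response's score when the sign is flipped.

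If that response passes through $u'$ with next token $v'$, flipping $\sigma_{u'}(v)$ gives $|\Delta S|=2|\mathbb 1[v=v']-p_{u'}(v)|$. The squares of these changes sum over $v$ to at most $8$. The response passes through one prefix of each rank, and signs at other prefixes are unaffected. Summing the geometric weights, $\Psi$ increases by at most $2560\rho/(Wn^2)$ in expectation. By concavity, the same bound holds for $\ln(1+\Psi)$.

*A token at an unscored prefix.* Given the history, the choice does not depend on the signs. No posterior changes, so $\Psi$ can only lose terms.

*A token at a scored prefix $u$.* Given the history, the choice depends only on the signs at $u$. The posteriors at deeper prefixes are conditioned on those signs, so they do not change. The terms at $u$ disappear. Every other term survives with probability at most $\max_v\mu_u(v)$, and is then multiplied by $10/9$.

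If $b_u\le1/12$, then $\max_v\mu_u(v)\le(2/3+1/12)(1+2\eta)\le0.8$. The new value of $\Psi$ thus has expectation at most $8\Psi/9$. Moreover, $\zeta_u^2\le\min\{1,\Psi\}\le2\Psi/(1+\Psi)$. By Jensen's inequality, the expected change of $\ln(1+\Psi)$ is at most

$$-\frac{\Psi}{9(1+\Psi)}\le-\frac{\zeta_u^2}{18}.$$

If $b_u>1/12$, the change is at most $\ln(10/9)\le1/9\le24b_u^2-\zeta_u^2/18$.

The ascent follows a single path, so it contains at most $Q$ calls. Summing over all events gives

$$0\le\frac{2560\rho Q}{Wn^2}+24\,\mathbb E\sum_ub_u^2-\frac1{18}\,\mathbb E\sum_u\zeta_u^2.$$

The second bound follows from (4) and $k\le\varepsilon H$. ∎

**Lemma 4.** *Except with probability $O(\sqrt\varepsilon)$, we have $S(u_1)\ge n$.*

*Proof.* Consider a scored step and drop the subscript $u$. Let $\mathcal G$ consist of the history just before the token is chosen, together with the signs at previously visited prefixes. Given also the current signs, the expected score increment is

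$$\langle\nu-p,\sigma\rangle+\eta\big(1-\langle\nu,\sigma\rangle^2\big).$$

For the first term, the tower property replaces $\sigma$ by $m$ under $\mathbb E[\cdot|\mathcal G]$. The coordinatewise identity $\nu-p=(\sqrt\nu-\sqrt p)^2+2\sqrt p(\sqrt\nu-\sqrt p)$ gives

$$|\langle\nu-p,m\rangle|\le b^2+2b\zeta.$$

For the second term, $\langle\nu,\sigma\rangle^2\le\langle p,\sigma\rangle^2+4b$. Conditioning on all other signs, separately for each $v$, gives

$$\mathbb E[\langle p,\sigma\rangle^2|\mathcal G]=\|p\|_2^2+\sum_vp(v)\,\mathbb E\Big[m(v)\sum_{v'\ne v}p(v')\sigma(v')\,\Big|\,\mathcal G\Big]\le\frac23+\mathbb E[\zeta|\mathcal G].$$

The increment therefore has mean at least $\eta/3-R$ given $\mathcal G$, where

$$R=\mathbb E\big[b^2+2b\zeta+\eta\zeta+4\eta b\,\big|\,\mathcal G\big]\ge0.$$

By Cauchy–Schwarz, Lemma 3, and $k=\eta^2H$,

$$\mathbb E\sum_uR_u=O\big(k+\sqrt{k\varepsilon H}\big)=O(\sqrt\varepsilon\,\eta H).$$

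Thus $\sum_uR_u\le\eta H/27$ except with probability $O(\sqrt\varepsilon)$. The increments minus their conditional means are martingale differences with variance at most $4$. Their sum is at least $-\eta H/27$ except with probability $O(1/(\eta^2H))$, which is $O(\varepsilon^2)$ by (6).

There are $T-T_0\ge H/3$ scored steps. The total gain is therefore at least $\eta H/9-2\eta H/27=\eta H/27$. For small $\varepsilon$, this exceeds $14n$. ∎

**Lemma 5.** *Condition (b) fails with probability $O(\sqrt\varepsilon)$.*

*Proof.* By Lemma 4, we may assume $S(u_1)\ge n$. If $\rho=1$, every extension of $u_1$ is correct. Moreover, $D(y^+)>0$ gives $M(y^+)<e^\lambda M(u_0)\le e^{\Lambda-\lambda}M(u_0)$.

Suppose $\rho<1$. Given the signs and the history, the uncalled extensions of $u_1$ are independently correct with probability $\rho$. Each extension has conditional reference probability at most $W^{-H/2}$. By (6), the uncalled extensions have total mass at least $1/2$. Their correct mass thus has mean at least $\rho/2$ and variance at most $\rho W^{-H/2}\le\varepsilon\rho^2$. Hence $\pi_{\rm ref}(\mathcal C|u_1)\ge\rho/4$ except with probability $16\varepsilon$.

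In that case, $y^+$ is correct, and (1) bounds the conditional mean of $M(y^+)$ by $4M(u_1)/\rho$. With probability at least $1-\varepsilon$,

$$M(y^+)\le\frac{4M(u_1)}{\varepsilon\rho}=\frac{e^\Lambda M(u_1)}3<\frac{e^{\Lambda+\lambda}M(u_0)}3\le e^{\Lambda-\lambda}M(u_0),$$

where we used $D(u_1)>0$ and $e^{2\lambda}\le3$. ∎

### A.4 Proof of Corollary 1

A verifier is $K$-robust for every $K$, and it remains a verifier for every smaller margin. Apply Theorem 2 with $W=|\mathcal V|$ and $K=H=L$.

If $Q\le cL^3$, take $\Lambda=e^{-L/(2C_0)}$ to obtain $\Lambda^*(Q)\le e^{-L/(2C_0)}$. Proposition 2 gives $\Lambda^*(Q)\ge|\mathcal V|^{-L}$ when $Q\ge|\mathcal V|L$.

If $CL^3\le Q\le e^{cL}$, take $\Lambda=\ln(Q/(c_0|\mathcal V|L^3))$, which is admissible for large $C$ and small $c$. This gives $\Lambda^*(Q)\le\ln(Q/L^3)+O(1)$. Theorem 1 gives the matching bound.

For the last claim, let $s=\Delta/\beta$. Since $M$ has reference mean one, its values lie in $[e^{-s},e^s]$. Then

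$$M'=\frac{M-e^{-2s}}{1-e^{-2s}}$$

is a positive solution of (1), computable with the same calls. On other tasks and parameters, let the new architecture fall back to $\pi_{\rm ref}$ wherever this rule is invalid. For correct $y^+$ and incorrect $y^-$,

$$\frac{M'(y^+)}{M'(y^-)}-1\ge\frac{e^\Lambda-1}{1-e^{-3s}}\ge\frac\delta{3\Delta}.$$

Thus $\ln(1+\delta/(3\Delta))\le\Lambda^*(Q)\le e^{-\Omega(L)}$. ∎

### A.5 Proof of Proposition 3

A prompt encodes a topologically ordered circuit with $L-1$ NAND gates, together with its input. A binary response consists of a claimed output followed by one value per gate. It is correct if every gate value is locally consistent and the claim equals the last gate's value.

The reference chooses the claim uniformly. It then writes each locally consistent gate value with probability $1-2^{-L}$. Correctness and next-token probabilities need only indexed lookups and parallel local checks, so they have constant-depth polynomial-size circuits. The unique correct response has probability $(1-2^{-L})^{L-1}/2$.

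Suppose $\pi$ gives a verifier with $\Lambda=L2^{1-L}$. Let $z$ be the largest value of $M$ on an incorrect response. By (1), the false claim has $M\le z$, whereas the true claim has

$$M\ge(1-2^{-L})^{L-1}e^\Lambda z>z.$$

The more probable first token under $\pi$ is therefore the circuit's output. Every language in $\mathsf P$ has polynomial-size NAND circuits, which can be hard-wired into the prompt. If $\pi$ is computable in $\mathsf{TC}^0$, then $\mathsf P$ is contained in nonuniform $\mathsf{TC}^0$. ∎
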